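\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of the local convergence of inexact\\
Gauss-Newton like methods under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ferreira,
Gon\c{c}alves and Oliveira on the local convergence of inexact Gauss-Newton
like methods for nonlinear least squares problems in Hilbert spaces. An
elementary identity for two vectors replaces the perturbation theory of the
Moore-Penrose inverse. The argument recovers their convergence ball and their
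error estimate. It also shows that the factor $\sqrt2$ which multiplies the
residual in their theorem can be replaced by $1$, and an example shows that no
smaller factor is possible.
\end{abstract}

\section{Introduction}\label{sec:int}
Let $F:\Omega\to\Y$ be continuously differentiable on an open subset $\Omega$
of $\X$, where $\X$ and $\Y$ are Hilbert spaces over $\mathbb R$ or
$\mathbb C$. We are concerned with the {\it nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\;\|F(x)\|^2 ,
\end{equation}
whose stationary points are the solutions $x_*$ of $F'(x_*)^*F(x_*)=0$. An
{\it inexact Gauss-Newton like method} looks for such a point by iterating,
from some $x_0\in\Omega$,
\begin{equation}\label{eq:method}
x_{k+1}=x_k+S_k,\qquad B(x_k)S_k=-F'(x_k)^*F(x_k)+r_k,\qquad k=0,1,\ldots.
\end{equation}
Here the invertible operator $B(x_k)$ stands in for $F'(x_k)^*F'(x_k)$, and
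$r_k$ is the error left by the linear solver. The choice
$B(x_k)=F'(x_k)^*F'(x_k)$, $r_k=0$ is the Gauss-Newton method.

The control of $r_k$ by forcing terms goes back to Dembo, Eisenstat and
Steihaug \cite{DES}, and its preconditioned form to Morini \cite{Mo}.
Convergence balls under Wang's generalized Lipschitz conditions \cite{Wa} were
obtained for methods of this type in \cite{Ch,CL}. Ferreira, Gon\c{c}alves and
Oliveira \cite[Theorem~7]{FGO12}, extending their work \cite{FGO11} on the
exact method, gave an explicit ball and an error estimate for
\eqref{eq:method} under a majorant condition, allowing $F(x_*)\neq0$. Later
papers vary the hypotheses. Gon\c{c}alves \cite{Go} drops the convexity
assumption on the derivative of the majorant function when $F(x_*)=0$, and
center-majorant conditions are used in \cite{AGe,AGo}.

The main difficulty in the theorem of \cite{FGO12} is the nonzero residual
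$F(x_*)$. It is handled there by the perturbation bounds
\begin{equation}\label{eq:SW}
\|A^\dagger\|\le\frac{\|C^\dagger\|}{1-\|C^\dagger\|\|A-C\|},\qquad
\|A^\dagger-C^\dagger\|\le
\frac{\sqrt2\,\|C^\dagger\|^2\|A-C\|}{1-\|C^\dagger\|\|A-C\|}
\end{equation}
for the Moore-Penrose inverses of $A=F'(x_k)$ and $C=F'(x_*)$. These bounds
are quoted from the work of Stewart \cite{St} and Wedin \cite{We} on matrices,
and they are also used in \cite{FGO11,SV}.

Our purpose is to prove that theorem in full without \eqref{eq:SW} and without
quoting any other perturbation result. Two observations make the proof short.
First, there is no need to compare two pseudoinverses. The error $y$ of the
exact Gauss-Newton step solves a normal equation, and it is enough to take the
inner product of this equation with $y$ and to use an identity for two vectors.
Second, the inexact step can be written in terms of $y$, so that this one
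estimate also accounts for $B(x_k)$ and $r_k$. As a by-product, the factor
$\sqrt2$ disappears from the theorem. The remaining ingredients are those of
\cite{FGO12} in condensed form: the monotonicity properties of the majorant
function, the bound on the linearization error, Morini's treatment of $r_k$,
and the final induction.

Section~\ref{sec:aux} fixes the notation and proves the only auxiliary result.
The theorem is stated in Section~\ref{sec:main} and proved in
Sections~\ref{sec:maj}--\ref{sec:proof}. Section~\ref{sec:sc} specializes it to
the conditions of Lipschitz and Smale, and Section~\ref{sec:fin} shows that the
new constant is sharp.

\subsection{Notation and an auxiliary result}\label{sec:aux}
We write $B(x,\delta)$ for the open ball with center $x$ and radius $\delta$.
All operators are linear and bounded, $A^*$ is the adjoint of $A$, and
$\cond(T):=\|T\|\|T^{-1}\|$. Recall that an operator $A:\X\to\Y$ is injective
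with closed image if and only if it is bounded below. In that case $A^*A$ is
invertible, and $A^\dagger:=(A^*A)^{-1}A^*$ satisfies $A^\dagger A=I$.

\begin{lemma}\label{lem:ls}
Let $A,C:\X\to\Y$ be operators, with $C$ injective and of closed image. Put
$\beta:=\|C^\dagger\|$ and assume that $\beta\|A-C\|\le q<1$. Then $A$ is
injective with closed image and, for all $E,z\in\Y$ with $C^*z=0$,
\[
\|A^\dagger(E-z)\|\le\frac{\beta\,(\|E\|+q\|z\|)}{1-q}.
\]
\end{lemma}
\begin{proof}
For $y\in\X$ put $u:=Ay$, $w:=Cy$ and $v:=u-(1-q^2)w$. From $y=C^\dagger w$ we
get $\|y\|\le\beta\|w\|$, and hence $\|u-w\|\le q\|w\|$. Therefore
\begin{equation}\label{eq:below}
(1-q)\|y\|\le\beta(1-q)\|w\|\le\beta\|u\|,
\end{equation}
so $A$ is bounded below. Moreover, expanding the squares gives
\begin{equation}\label{eq:id}
\|v\|^2=q^2\|u\|^2+(1-q^2)\left(\|u-w\|^2-q^2\|w\|^2\right)\le q^2\|u\|^2.
\end{equation}
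Now choose $y=A^\dagger(E-z)$, so that $A^*u=A^*(E-z)$. Taking the inner
product with $y$, and using $\langle z,w\rangle=0$ and \eqref{eq:id}, we obtain
\[
\|u\|^2=|\langle E-z,u\rangle|=|\langle E,u\rangle-\langle z,v\rangle|
\le(\|E\|+q\|z\|)\,\|u\|.
\]
Thus $\|u\|\le\|E\|+q\|z\|$, and \eqref{eq:below} finishes the proof.
\end{proof}

\begin{remark}
For matrices, the inequality of Lemma~\ref{lem:ls} is a case of Wedin's
estimate for perturbed linear least squares problems \cite{We}. The usual proof
of that estimate relies on a norm identity for pairs of orthogonal projectors;
see \cite[Chapter~20]{Hi}. Here its place is taken by the identity in
\eqref{eq:id}, which is the standard formula for the squared norm of the convex
combination $v=q^2u+(1-q^2)(u-w)$. The weight $1-q^2$ matters. The obvious
choice $v=u-w$, which corresponds to the classical use of stationarity in
\cite[Section~10.2]{DS}, costs another factor $1/(1-q)$ in the residual term,
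and this exceeds $\sqrt2$ as soon as $q>1-1/\sqrt2$.
\end{remark}

\section{Local analysis for inexact Gauss-Newton like methods}\label{sec:main}
We state the result with a parameter $\lambda\ge1$. The choice
$\lambda=\sqrt2$ gives Theorem~7 of \cite{FGO12}, and $\lambda=1$ gives the
strongest statement.

\begin{theorem}\label{th:main}
Let $F:\Omega\to\Y$ be continuously differentiable on the open set
$\Omega\subseteq\X$. Let $x_*\in\Omega$ be such that $F'(x_*)^*F(x_*)=0$ and
$F'(x_*)$ is injective with closed image. Fix $\lambda\ge1$ and $R>0$, and put
\[
c:=\|F(x_*)\|,\qquad \beta:=\|F'(x_*)^\dagger\|,\qquad
\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Assume that a continuously differentiable function $f:[0,R)\to\mathbb R$
satisfies
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
whenever $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$, and that
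\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $\alpha:=\lambda c\beta^2D^+f'(0)<1$, where $D^+$ denotes the
right derivative.
\end{itemize}
Let $0\le\vartheta<1$ and $0\le\omega_2<\omega_1$ be such that
$\mu\alpha+\eta<1$, where
\[
\mu:=(1+\vartheta)\omega_1,\qquad \eta:=\omega_1\vartheta+\omega_2.
\]
Define
\[
q(t):=\beta[f'(t)+1],\qquad e(t):=tf'(t)-f(t),\qquad
\nu:=\sup\{t\in[0,R):q(t)<1\},
\]
\[
a(t):=\frac{\mu\beta\,e(t)}{t^2[1-q(t)]},\qquad
b(t):=\frac{\mu\lambda c\beta\,q(t)}{t[1-q(t)]}+\eta,\qquad 0<t<\nu,
\]
\[
\rho:=\sup\{t\in(0,\nu):a(t)t+b(t)<1\},\qquad r:=\min\{\kappa,\rho\}.
\]
Then $\kappa$, $\nu$, $\rho$ and $r$ are positive. Take
$x_0\in B(x_*,r)\setminus\{x_*\}$, and consider the iteration
\eqref{eq:method} in which, at each step, $B(x_k)$ is invertible and
\begin{equation}\label{eq:B}
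\|B(x_k)^{-1}F'(x_k)^*F'(x_k)\|\le\omega_1,\qquad
\|B(x_k)^{-1}F'(x_k)^*F'(x_k)-I\|\le\omega_2,
\end{equation}
while, for an invertible preconditioner $P_k$ and a forcing term $\theta_k$,
\begin{equation}\label{eq:res}
\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad
0\le\theta_k\cond\left(P_kF'(x_k)^*F'(x_k)\right)\le\vartheta .
\end{equation}
Then the sequence $\{x_k\}$ is well defined, stays in $B(x_*,r)$ and converges
to $x_*$. Moreover, with $t_0:=\|x_0-x_*\|$,
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le a(t_0)\|x_k-x_*\|^2+b(t_0)\|x_k-x_*\|,\qquad k=0,1,\ldots.
\end{equation}
\end{theorem}

\begin{remark}
We have $\mu\alpha+\eta=\omega_1(\alpha+\alpha\vartheta+\vartheta)+\omega_2$
and
\[
a(t)t+b(t)=(1+\vartheta)\omega_1\beta\,
\frac{tf'(t)-f(t)+\lambda c\beta[f'(t)+1]}{t[1-\beta(f'(t)+1)]}
+\omega_1\vartheta+\omega_2 .
\]
So, for $\lambda=\sqrt2$, the hypotheses, the radius and the estimate
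\eqref{eq:rate} are those of \cite[Theorem~7]{FGO12}. That paper has the
standing assumption that $F'(x)$ has closed image for all $x\in\Omega$; we use
it only at $x_*$.
\end{remark}

The hypotheses and notation of Theorem~\ref{th:main} are in force for the rest
of this section.

\subsection{The majorant function}\label{sec:maj}
One proposition contains all the scalar facts that we need.

\begin{proposition}\label{pr:maj}
The constants $\kappa$, $\nu$ and $\rho$ are positive, the functions $a$ and
$b$ are nonnegative and nondecreasing on $(0,\nu)$, and $a(t)t+b(t)<1$ for
$0<t<\rho$.
\end{proposition}
\begin{proof}
Since $\Omega$ is open, $\kappa>0$. Since $q$ is continuous and increasing with
$q(0)=0$, we have $\nu>0$ and $0\le q<1$ on $[0,\nu)$.

For $0\le\tau<1$, the quotient $g_\tau(t):=[f'(t)-f'(\tau t)]/t$ is $1-\tau$
times the slope of the chord of $f'$ over $[\tau t,t]$. By {\bf h2} it is
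nonnegative and nondecreasing in $t$. The same is then true of
\[
\frac{q(t)}{t}=\beta g_0(t),\qquad
\frac{e(t)}{t^2}=\int_0^1g_\tau(t)\,d\tau,
\]
and hence of $a(t)$, $b(t)$ and $a(t)t+b(t)$. As $t\downarrow0$, $a(t)$ stays
bounded and $g_0(t)\to D^+f'(0)$, so $a(t)t+b(t)\to\mu\alpha+\eta<1$. Thus
$\rho>0$, and the last assertion follows by monotonicity.
\end{proof}

\subsection{Relationship of the majorant function with the iteration}
\label{sec:step}
We now bound the error after one step. The convexity of $f'$ plays no role
here.

\begin{lemma}\label{lem:step}
If $t:=\|x_k-x_*\|<\min\{\kappa,\nu\}$, then $F'(x_k)^*F'(x_k)$ is invertible,
and any $x_{k+1}$ given by \eqref{eq:method}, \eqref{eq:B} and \eqref{eq:res}
satisfies
\begin{equation}\label{eq:step}
\|x_{k+1}-x_*\|\le\mu\beta\,\frac{e(t)+c\,q(t)}{1-q(t)}+\eta\,t.
\end{equation}
\end{lemma}
\begin{proof}
Put $h:=x_k-x_*$, $A:=F'(x_k)$ and $E:=Ah-F(x_k)+F(x_*)$. By \eqref{eq:maj} and
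{\bf h1}, we have $\beta\|A-F'(x_*)\|\le q(t)<1$ and
\[
\|E\|=\left\|\int_0^1[A-F'(x_*+\tau h)]h\,d\tau\right\|
\le\int_0^1[f'(t)-f'(\tau t)]\,t\,d\tau=e(t).
\]
We apply Lemma~\ref{lem:ls} with $C=F'(x_*)$ and $z=F(x_*)$. It shows that
$H:=A^*A$ is invertible, so the exact Gauss-Newton step
$s:=-A^\dagger F(x_k)$ is defined. It also bounds the error
$y:=h+s=A^\dagger(E-z)$ left by this step:
\begin{equation}\label{eq:y}
\|y\|\le\beta\,\frac{e(t)+c\,q(t)}{1-q(t)}.
\end{equation}
Next put $d:=H^{-1}r_k$ and $M:=B(x_k)^{-1}H$. Since $Hs=-A^*F(x_k)$,
condition \eqref{eq:res} gives
\[
\|d\|=\|(P_kH)^{-1}P_kr_k\|\le\theta_k\|(P_kH)^{-1}\|\,\|P_kHs\|
\le\vartheta\|s\|\le\vartheta(\|y\|+t),
\]
and \eqref{eq:method} reads $S_k=M(s+d)=M(y+d-h)$. Hence
$x_{k+1}-x_*=M(y+d)+(I-M)h$, and by \eqref{eq:B}
\[
\|x_{k+1}-x_*\|\le\omega_1(\|y\|+\|d\|)+\omega_2t\le\mu\|y\|+\eta\,t.
\]
Inserting \eqref{eq:y} yields \eqref{eq:step}.
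\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
By Proposition~\ref{pr:maj}, the four constants are positive and
$\ell:=a(t_0)t_0+b(t_0)<1$. Write $t_k:=\|x_k-x_*\|$, and suppose that $x_k$ is
defined with $t_k\le t_0$, as is the case for $k=0$. Since $t_0<r$,
Lemma~\ref{lem:step} applies and $x_{k+1}$ is defined. If $t_k=0$, then
\eqref{eq:step} gives $t_{k+1}=0$. If $t_k>0$, it gives
$t_{k+1}\le a(t_k)t_k^2+b(t_k)t_k$, because $\lambda\ge1$. As $a$ and $b$ are
nonnegative and nondecreasing, in both cases
\[
t_{k+1}\le a(t_0)t_k^2+b(t_0)t_k\le\ell\,t_k\le t_0 .
\]
By induction, the whole sequence is defined, lies in $B(x_*,r)$ and satisfies
\eqref{eq:rate}, and $t_k\le\ell^kt_0\to0$.
\end{proof}

\section{Special cases}\label{sec:sc}
We record what Theorem~\ref{th:main} gives, with $\lambda=1$, for the two
majorant functions used in \cite[Section~3]{FGO12}. Throughout this section
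$F$, $x_*$, $c$, $\beta$ and $\kappa$ are as in the theorem, and $\mu$, $\eta$
are formed as there from $0\le\vartheta<1$ and $0\le\omega_2<\omega_1$.

\subsection{Convergence under a Lipschitz condition}
\begin{corollary}
Assume that $F'$ is Lipschitz continuous on $B(x_*,\kappa)$ with constant
$K>0$, and that $\alpha:=c\beta^2K$ satisfies $\alpha<1$ and
$\mu\alpha+\eta<1$. Then the conclusions of Theorem~\ref{th:main} hold with
\[
r=\min\left\{\kappa,\frac{2(1-\eta-\mu\alpha)}{\beta K(2+\mu-2\eta)}\right\},
\quad a(t)=\frac{\mu\beta K}{2(1-\beta Kt)},\quad
b(t)=\frac{\mu\alpha}{1-\beta Kt}+\eta .
\]
\end{corollary}
\begin{proof}
The function $f(t)=Kt^2/2-t$ satisfies \eqref{eq:maj} and {\bf h1}--{\bf h3},
with $q(t)=\beta Kt$ and $e(t)=Kt^2/2$. This gives $a$ and $b$. For
$\beta Kt<1$, the inequality $a(t)t+b(t)<1$ is equivalent to
$\beta Kt<2(1-\eta-\mu\alpha)/(2+\mu-2\eta)$. The last quotient is less than
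$1$ and $\kappa\le R$, so the formula for $r$ follows.
\end{proof}

\subsection{Convergence under Smale's condition}
\begin{corollary}
Assume that $F$ is analytic, that
$\gamma:=\sup_{n>1}\|F^{(n)}(x_*)/n!\|^{1/(n-1)}$ is positive and finite, and
take $R=1/\gamma$. Assume also that $\alpha:=2c\beta^2\gamma$ satisfies
$\alpha<1$ and $\mu\alpha+\eta<1$. Put $\Delta(\xi):=1-(1+\beta)\xi(2-\xi)$,
and let $\xi_0$ be the smaller root of the quadratic polynomial
\[
p(\xi):=(1-\eta)\Delta(\xi)-\mu\beta\xi-\mu\alpha(1-\xi/2).
\]
Then the conclusions of Theorem~\ref{th:main} hold with
\[
r=\min\{\kappa,\xi_0/\gamma\},\qquad
a(t)=\frac{\mu\beta\gamma}{\Delta(\gamma t)},\qquad
b(t)=\frac{\mu\alpha(1-\gamma t/2)}{\Delta(\gamma t)}+\eta .
\]
\end{corollary}
\begin{proof}
The function $f(t)=t/(1-\gamma t)-2t=-t+\sum_{n\ge2}\gamma^{n-1}t^n$ satisfies
{\bf h1}--{\bf h3}. The Taylor series of $F$ at $x_*$ converges on
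$B(x_*,\kappa)$, and it represents $F$ there by the identity theorem.
Differentiating it, we find for $t=\|h\|<\kappa$ that
\[
\|F'(x_*+h)-F'(x_*+\tau h)\|
\le\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t),
\]
which is \eqref{eq:maj}. With $\xi=\gamma t$ we have
\[
e(t)=\frac{\gamma t^2}{(1-\xi)^2},\qquad
q(t)=\frac{\beta\xi(2-\xi)}{(1-\xi)^2},\qquad
1-q(t)=\frac{\Delta(\xi)}{(1-\xi)^2}.
\]
This gives $a$ and $b$, and shows that $\gamma\nu$ is the zero of $\Delta$ in
$(0,1)$. On $(0,\nu)$, the inequality $a(t)t+b(t)<1$ is equivalent to
$p(\gamma t)>0$. Since $p$ is convex and $p(0)>0>p(\gamma\nu)$, we conclude
that $\rho=\xi_0/\gamma$.
\end{proof}

\section{Final remarks}\label{sec:fin}
Theorem~\ref{th:main} is false for every $\lambda\in[0,1)$, as a large-residual
example of a familiar kind shows (compare \cite[Section~10.2]{DS}). Choose
$c>1$ with $\lambda c<1$, and define $F:\mathbb R\to\mathbb R^2$ by
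$F(x)=(x,\,x^2/2-c)$. All the other hypotheses hold with $x_*=0$, $\beta=1$,
$f(t)=t^2/2-t$, $\omega_1=1$ and $\vartheta=\omega_2=0$. The Gauss-Newton
iteration is
\[
x_{k+1}=\frac{c+x_k^2/2}{1+x_k^2}\;x_k .
\]
If $x_0\ne0$, no iterate vanishes, and $|x_{k+1}|>|x_k|$ whenever $x_k$ is
close enough to $0$. So $\{x_k\}$ does not converge to $x_*$.

For the exact method with Lipschitz derivative, local convergence under
$c\beta^2K<1$ is classical; see \cite[Theorem~10.2.1]{DS}. The case $\lambda=1$
of Theorem~\ref{th:main} brings the explicit ball of \cite{FGO12} into
agreement with this threshold. We do not claim that the resulting radius is
optimal when $c>0$. The example used in \cite{FGO11} to show optimality of the
radius for the exact method has $c=0$, and in that case $r$ does not depend on
$\lambda$.

\end{document}
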